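\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\textnormal{id}}
\newcommand{\cl}[1]{\textnormal{cl}(#1)}
\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title[Autoencoding flows at the intrinsic dimension]{Autoencoding Flows at the Intrinsic Dimension: Orientation Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every smooth flow on an orientable manifold of dimension $m\geq 3$ is conjugate, for almost every initial condition and for all time, to part of a smooth differential equation on $\R^m$. The latent vector field and the decoder are smooth on all of $\R^m$. For a Hamiltonian flow, the encoder can be chosen symplectic and the latent equation canonical. Without orientability, the least latent dimension is $m$ if the flow preserves a measurable orientation, and $m+1$ otherwise.
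\end{abstract}

\maketitle

\centerline{{\sc keywords:} autoencoders, smooth flows, conjugacy, Hamiltonian systems}

\section{Introduction}

A common way to model a physical process from high-dimensional measurements is to learn three objects together: an encoder $E$ that extracts a few state variables, a differential equation $\dot z=g(z)$ for those variables, and a decoder $D$ that recovers the measurements. If the states fill an $m$-dimensional manifold $M\subset\R^n$, one hopes that $m$ variables suffice \cite{Chen}. For a mechanical system one hopes, in addition, that they are canonical coordinates governed by a learned Hamiltonian \cite{GDY,He}.

Topology stands in the way. Encoding every state continuously amounts to embedding $M$, which can take $2m$ variables. Existing approaches therefore use latent spaces of about that size, as in the recent theorem for hybrid systems \cite{TLS}, or replace the single model by an atlas of local ones \cite{FG,PI}. Kvalheim and Sontag \cite{KS24} observed that the static obstruction disappears once a set of small measure is discarded, and in \cite{KS25} they asked when a dynamical system can be represented in the same way. With $m$ latent variables they obtained
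\begin{equation}\label{eq:predict}
D\circ\Phi_g^t\circ E(x)=\Phi_f^t(x)
\end{equation}
for as long as the trajectory of $x$ stays in a large contractible set. They obtained it for all time when $M$ is closed and covered by $\R^m$ \cite[Cor.~2, Thm~4]{KS25}. That hypothesis excludes, for example, $\mathbb S^3$ and $SO(3)$. Even when it holds, the latent trajectory moves from sheet to sheet of the cover, so it need not agree with the code of the current state.

This paper answers their question for flows in dimension $m\geq3$, when sets of initial conditions of measure zero are disregarded. We ask for the full interlacing property
\begin{equation}\label{eq:interlace}
D(E(x))=x,\qquad \Phi_g^t(E(x))=E(\Phi_f^t(x))\quad\text{for all }t\in\R,
\end{equation}
which implies \eqref{eq:predict}, and we require $D$ and $g$ to be smooth on the whole latent space. We show that $m$ variables suffice for every smooth flow on every orientable manifold (Theorem~\ref{th:main}). The same theorem gives every Hamiltonian system with at least two degrees of freedom a single system of canonical coordinates, valid forever along almost every nonconstant trajectory, in which the Hamiltonian extends smoothly to all of $\R^m$. On an arbitrary manifold, $m$ variables suffice exactly when the flow preserves a measurable orientation, and $m+1$ always suffice (Theorem~\ref{th:class}). The price is that latent trajectories may be unbounded, and that latent solutions other than those in \eqref{eq:interlace} may escape in finite time. We show that this price cannot be avoided in general.

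The proof cuts the flow into a network of tubes and switches and lays the network out in $\R^m$, with the dividing edge of each switch placed at infinity. Several ingredients are classical. The disjoint cross-sections follow Bowen and Walters \cite{BoW}. Splitting and joining pieces appear in the templates of Birman and Williams \cite{BiW} and in Moore's realizations of generalized shifts \cite{Moore}. The stretching and shearing maps are those used in symplectic folding \cite{Schlenk}. That symplectic maps become flexible when small measure is ignored goes back to Katok \cite{Katok}, and Karshon and Tang \cite{KT} use Hamiltonian flows to send closed sets to infinity. To our knowledge, the conjugacy theorems themselves are new.

\section{Limitations and capabilities}\label{sec:results}

Throughout, $M\subset\R^n$ is a smoothly ($C^\infty$) embedded $m$-manifold without boundary, not necessarily compact. We fix a complete smooth vector field $f$ on $M$, with flow $\Phi_f$ and set of equilibria $Z$. We also fix a $\sigma$-finite Borel measure $\mu$ on $M$. Unless stated otherwise, $\mu$ is the \concept{intrinsic measure}, that is, Riemannian volume.

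An \concept{interlacing autoencoder} of latent dimension $\ell$ consists of
\begin{itemize}
\item an invariant Borel set $X\subset M$ with $\mu(M\setminus X)=0$ and a Borel map $E\colon X\to\R^\ell$,
\item a smooth map $D\colon\R^\ell\to\R^n$, and
\item a smooth vector field $g$ on $\R^\ell$, with local flow $\Phi_g$,
\end{itemize}
such that, for each $x\in X$, the solution $\Phi_g^t(E(x))$ exists for all time and \eqref{eq:interlace} holds. It is \concept{regular} if $E|_{X\setminus Z}$ extends to a smooth embedding, also denoted $E$, of an open set $U$ with $X\setminus Z\subset U\subset M\setminus Z$.

\subsection{Limitations}

We say that the flow \concept{preserves a measurable orientation} if there is a Borel choice of orientations $o(x)$ of $T_xM$ such that, for each $t$, we have $d\Phi_f^t\,o(x)=o(\Phi_f^t(x))$ for almost every $x$. This is automatic when $M$ is orientable.

\begin{Th}\label{th:nec}
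If an interlacing autoencoder of latent dimension $\ell$ exists, then $\ell\geq m$. If $\ell=m$, then the flow preserves a measurable orientation.
\end{Th}

\begin{proof}
Compose $D$ with the retraction of a tubular neighborhood onto $M$. This gives a smooth map $p\colon N\to M$, defined on an open set $N\supset E(X)$, with $p\circ E=\id_X$. If $\ell<m$, then $p(N)\supset X$ has measure zero, which is impossible.

Let $\ell=m$. The set $Y=E(X)=\{z\in N: p(z)\in X,\ E(p(z))=z\}$ is Borel. Let $X'$ consist of the regular values $x\in X$ of $p$ for which $E(x)$ is a Lebesgue density point of $Y$. This set has full measure, by Sard's theorem and because $p$ maps null sets to null sets. For $x\in X'$, let $o(x)$ be the image of the standard orientation under $d_{E(x)}p$.

Fix $t$. The smooth maps $p\circ\Phi_g^t$ and $\Phi_f^t\circ p$ agree on $Y$, so their derivatives agree at its density points. Since $\det d\Phi_g^t>0$, it follows that $d\Phi_f^t\,o(x)=o(\Phi_f^t(x))$ for all $x\in X'\cap\Phi_f^{-t}(X')$.
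\end{proof}

\begin{Rem}\label{rem:nonor}
This obstruction does occur. Suspend the automorphism $A(x_1,x_2)=(x_1+x_2,x_1)$ of $\mathbb T^2$, which has determinant $-1$. An invariant measurable orientation would give, on almost every torus fiber, a function $\epsilon$ with values $\pm1$ and $\epsilon\circ A=-\epsilon$ almost everywhere. This contradicts the ergodicity of $A^2$. Products with tori give examples for all $m\geq3$.
\end{Rem}

\begin{Rem}\label{rem:two}
There are further obstructions when $m=2$. Suppose that an irrational linear flow on $\mathbb T^2$ had an interlacing autoencoder with $\ell=2$. Poincar\'e recurrence, applied to $E_*\mu$, would give a recurrent point $E(x)$. Recurrent points of planar vector fields are periodic or stationary, by the Poincar\'e--Bendixson argument. Then $x$ would be periodic, which it is not.
\end{Rem}

The next result explains why the definition does not require $g$ to be complete.

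\begin{Prop}\label{prop:complete}
Assume that $M$ is compact and that every trajectory is dense. If there is a regular interlacing autoencoder for which $g$ is complete or $E(X)$ is bounded, then $M$ embeds smoothly in $\R^\ell$. In particular, $\ell>m$.
\end{Prop}

\begin{proof}
If $E(X)$ is bounded, we can cut off $g$ outside a ball, so assume that $g$ is complete. The open sets $\Phi_f^t(U)$ cover $M$. On each of them the smooth map $\Phi_g^t\circ E\circ\Phi_f^{-t}$ agrees with $E$ at points of the dense set $X$. These maps therefore fit together into a smooth map $\tilde E\colon M\to\R^\ell$ with $D\circ\tilde E=\id_M$. Such a map is an embedding.
\end{proof}

The same proof, using forward iterates, applies to a minimal diffeomorphism and a smooth latent map. Thus the theorems below have no general discrete-time analogue with regular encoders.

\subsection{Capabilities of charts}

Write points of $\R^m$ as $(s,y)=(s,y_1,\ldots,y_{m-1})$. We treat three settings together, and in each we specify which local diffeomorphisms are \concept{admissible}.
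\begin{itemize}
\item[(O)] $M$ is oriented. Admissible means orientation-preserving.
\item[(V)] $f$ preserves a smooth volume form. Admissible means preserving volume forms, where $\R^m$ carries $\mathrm{vol}=ds\wedge dy_1\wedge\cdots\wedge dy_{m-1}$.
\item[(S)] $M$ has a symplectic form $\omega$, and $f=X_H$ is Hamiltonian: $\omega(X_H,\cdot)=dH$. Admissible means symplectic, where $\R^m$ carries
\[
\omega_0=ds\wedge dy_1+dy_2\wedge dy_3+\cdots+dy_{m-2}\wedge dy_{m-1}.
\]
\end{itemize}

Let $P\subset M$. A continuous injection $e\colon P\to\R^m$ is \concept{tame} if every point of the \emph{closure} of $e(P)$ has an open neighborhood $V$ and an admissible embedding $\iota\colon V\to M$ such that $\iota(e(x))=x$ whenever $x\in P$ and $e(x)\in V$. A tame map on an open set is an admissible smooth embedding. The condition at the frontier of $e(P)$ is what will allow us to extend the decoder and the vector field to all of $\R^m$.

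The following theorem carries most of the work. Its proof occupies Section~\ref{sec:proof}.

\begin{Th}\label{th:chart}
Assume that $m\geq3$, that one of \textnormal{(O)}, \textnormal{(V)}, \textnormal{(S)} holds, and that $\mu$ is any $\sigma$-finite Borel measure. There are an open set $U\subset M\setminus Z$, a tame map $E\colon U\to\{s>0\}$, and an invariant Borel set $X_0\subset U$ such that $M\setminus(Z\cup X_0)$ is $\mu$-null and is contained in a countable union of immersed hypersurfaces.
\end{Th}

\subsection{Capabilities of interlacing autoencoders}

Our main theorem follows.

\begin{Th}\label{th:main}
Assume that $M$ is orientable and $m\geq3$, and let $\mu$ be any $\sigma$-finite Borel measure. Then there is a regular interlacing autoencoder of latent dimension $m$. Moreover:
\begin{itemize}
\item if $f$ preserves a volume form, then $E\colon U\to\R^m$ can be chosen volume-preserving;
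\item if $f=X_H$ for a symplectic form $\omega$, then one can arrange that $E^*\omega_0=\omega$ on $U$ and $g=X_h$, where $h\colon\R^m\to\R$ is smooth and $h\circ E=H$.
\end{itemize}
\end{Th}

\begin{proof}
Apply Theorem~\ref{th:chart} in the appropriate setting, and put $X=X_0\cup Z$. Cover $Z$ by countably many open sets $W_j$, each having compact closure in the domain of an admissible chart $e_j$. Translate these charts so that the sets $e_j(\cl{W_j})$ are disjoint, form a locally finite family, and lie in $\{s\leq-1\}$. For $x\in Z$, define $E(x)=e_j(x)$ using the least $j$ with $x\in W_j$.

On the open set $Y=E(U)\cup\bigcup_je_j(W_j)$, the inverses of these maps define an admissible local diffeomorphism $\iota\colon Y\to M$. By tameness, $\cl Y$ is covered by open sets $V_k$ carrying admissible embeddings $\iota_k\colon V_k\to M\subset\R^n$ that agree with $\iota$ on $V_k\cap Y$. Choose smooth functions $\chi_k$ supported in $V_k$, with locally finite supports and with sum $1$ on $\cl Y$. Set
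\[
D=\sum_k\chi_k\,\iota_k,\qquad g=\sum_k\chi_k\,\iota_k^*f.
\]
In case (S), set instead $h=\sum_k\chi_k\,(H\circ\iota_k)$ and $g=X_h$.

In every case $D$ and $g$ are smooth on $\R^m$, and on $Y$ we have $D=\iota$ and $g=\iota^*f$. The trajectory of $x\in X_0$ never leaves $U$, so $t\mapsto E(\Phi_f^t(x))$ solves $\dot z=g(z)$ for all time. For $x\in Z$ we have $g(E(x))=0$. Uniqueness of solutions gives \eqref{eq:interlace}.
\end{proof}

\begin{Rem}
One may take $\mu$ to be the sum of the intrinsic measure, a probability measure on a fractal attractor, and countably many point masses. Hence any countable family of trajectories can be retained. For an Anosov flow on a closed orientable manifold, for instance, one equation on $\R^m$ reproduces almost every trajectory and also every periodic orbit, with its period and Floquet multipliers.
\end{Rem}

We can now determine the least latent dimension of an arbitrary flow.

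\begin{Th}\label{th:class}
Assume that $m\geq3$. The least latent dimension of an interlacing autoencoder is $m$ if the flow preserves a measurable orientation, and $m+1$ otherwise. A regular interlacing autoencoder of latent dimension $m+1$ always exists.
\end{Th}

\begin{proof}
The lower bounds are Theorem~\ref{th:nec}. Let $\hat M\to M$ be the orientation double cover, and let $\hat f$ be the lift of $f$.

An invariant measurable orientation is a Borel section $o\colon M\to\hat M$. Let $X_1$ be the set of $x$ for which $t\mapsto\Phi_{\hat f}^{-t}(o(\Phi_f^t(x)))$ is almost everywhere constant, and call the constant $\hat o(x)$. By Fubini's theorem, $X_1$ is a Borel set of full measure and $\hat o$ is Borel. By construction, $X_1$ is invariant and $\hat o\circ\Phi_f^t=\Phi_{\hat f}^t\circ\hat o$ on $X_1$ for every $t$. Embed $\hat M$ in some $\R^n\times\R^{n'}$ so that the first component is the covering map. Theorem~\ref{th:main} gives an interlacing autoencoder $(\hat X,\hat E,\hat D,g)$ for $\hat f$. Take $X=\hat o^{-1}(\hat X)$ and $E=\hat E\circ\hat o$, and let $D$ be the first component of $\hat D$.

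For the last assertion, let $M'$ be the quotient of $\hat M\times\R$ by the map that exchanges the sheets and reverses $\R$. This is an orientable $(m+1)$-manifold and a line bundle over $M$. The field $(\hat f,0)$ descends to $M'$ and restricts to $f$ on the zero section. Embed $M'$ in some $\R^n\times\R^{n'}$ with the bundle projection as first component. Apply Theorem~\ref{th:main} with the measure $\mu$ placed on the zero section. Then restrict the encoder to that section and keep the first component of the decoder.
\end{proof}

As in \cite{KS25}, an exact statement yields an approximate one for any universal class of models.

\begin{Co}
In Theorem~\ref{th:main}, assume that $\mu$ is finite and $\mu(Z)=0$. Fix classes of continuous encoders $\R^n\to\R^m$, continuous decoders $\R^m\to\R^n$, and locally Lipschitz vector fields on $\R^m$, each dense in the compact-open topology. For any $\varepsilon,T>0$ there are members $\tilde E,\tilde D,\tilde g$ of these classes and a compact set $K$ with $\mu(M\setminus K)<\varepsilon$ such that
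\[
\|\tilde D(\Phi_{\tilde g}^t(\tilde E(x)))-\Phi_f^t(x)\|+\|\Phi_{\tilde g}^t(\tilde E(x))-\tilde E(\Phi_f^t(x))\|<\varepsilon
\]
for all $x\in K$ and $|t|\leq T$.
\end{Co}

\begin{proof}
Choose $K\subset X\setminus Z$. The set $\Phi_f^{[-T,T]}(K)$ is compact and lies in $U$, so the restriction of $E$ to it extends continuously to $\R^n$. Approximate this extension, $D$ and $g$ on large compact sets, and apply Gr\"onwall's inequality.
\end{proof}

\section{Proof of Theorem~\ref{th:chart}}\label{sec:proof}

We cut the flow into pieces, embed each piece in its own slab of $\R^m$, and then reconnect the pieces. Put $\Omega=M\setminus Z$.

\subsection{Cutting the flow}

A \concept{flow box} is an admissible embedding $\kappa$ of an open subset of $\R^m$ into $\Omega$ with $\kappa_*\partial_s=f$. Flow boxes exist about every point of $\Omega$. In case (O) this is the rectification theorem. In case (V), the invariant density in rectifying coordinates depends only on $y$ and can be absorbed into $y_1$. In case (S) it is the Hamiltonian flow box theorem \cite[\S5.2]{AM}.

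A \concept{face} is a set $\kappa(\{c\}\times A)$, where $A\subset[-1,1]^{m-1}$ is open and nonempty and the flow box $\kappa$ is defined near $\{c\}\times\cl A$. We regard $\kappa$ as part of the face. There are two kinds of \concept{pieces}.
\begin{itemize}
\item A \concept{switch} is a set
\[
\kappa\bigl(([a,b]\times A)\setminus\{s\geq s_*,\ y_i=c\}\bigr),\qquad a<s_*<b,
\]
with $A$ as above and $\kappa$ defined near $[a,b]\times\cl A$. It has an entrance face at $s=a$. At $s=b$ it has an exit face on each side of $\{y_i=c\}$ that meets $A$. We also allow \emph{reversed} switches, in which $s\leq s_*$ replaces $s\geq s_*$, so that the entrance is divided instead of the exit.
\item A \concept{tube} is a set $\{\Phi_f^s(\kappa(c,y)):y\in Q,\ 0\leq s\leq\tau(y)\}$. Here $Q$ is an open rectangular box, $\tau$ is smooth and positive near $\cl Q$, and the parametrization is injective even when $y$ ranges over $\cl Q$. We require that
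\[
\Phi_f^{\tau(y)}(\kappa(c,y))=\kappa'(c',\psi(y))\quad\text{for $y$ near }\cl Q,
\]
with $\kappa'$ a flow box and $\psi$ an embedding. The entrance face is $\kappa(\{c\}\times Q)$, and the exit face is $\kappa'(\{c'\}\times\psi(Q))$.
\end{itemize}

\begin{Lem}\label{lem:cut}
There is a countable family of pieces such that each face is an exit of exactly one piece and an entrance of exactly one other, and pieces meet only in these common faces. Their union $U$ is open and contains a set $X_0$ as in Theorem~\ref{th:chart}.
\end{Lem}

\begin{proof}
\emph{Step 1: grids.} Choose flow boxes $\kappa_\lambda$, $\lambda=1,2,\ldots$, defined near the sets
\[
[-2a_\lambda,2a_\lambda]\times[-2\rho_\lambda,2\rho_\lambda]^{m-1},\qquad a_\lambda,\rho_\lambda\leq\tfrac12.
\]
Choose them so that the images of these sets are locally finite in $\Omega$ and the images of the half-size sets cover $\Omega$. For $\theta_\lambda\in(0,\rho_\lambda/2)$, the cube
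\[
C_\lambda=(\theta_\lambda-\tfrac32\rho_\lambda,\theta_\lambda+\tfrac32\rho_\lambda)^{m-1}
\]
contains $[-\rho_\lambda,\rho_\lambda]^{m-1}$. Bisect $C_\lambda$ repeatedly, taking the coordinates in cyclic order. We call the resulting open boxes \concept{cells}. Each cell has two children, and any two cells are nested or disjoint. Let $G_\lambda$ be the union of the boundaries of all cells. Every point of $\cl{C_\lambda}\setminus G_\lambda$ lies in cells of arbitrarily small diameter.

Call a trajectory \emph{bad} if it meets some $\kappa_\lambda(\{0\}\times G_\lambda)$, and \emph{good} otherwise. For fixed $\lambda$, a trajectory crosses the slice $s=0$ at most countably often. It therefore meets $\kappa_\lambda(\{0\}\times G_\lambda)$ for at most countably many $\theta_\lambda$. The set of pairs $(x,\theta_\lambda)$ for which the trajectory of $x$ does so is $\sigma$-compact. By Fubini's theorem we can choose the $\theta_\lambda$ so that the union of the bad trajectories is $\mu$-null. This union is swept out by countably many compact $(m-2)$-dimensional boxes transverse to $f$, so it lies in countably many immersed hypersurfaces. Let $X_0$ be its complement in $\Omega$.

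\emph{Step 2: stations.} We choose disjoint compact cross-sections, finitely many for each $\lambda$ in turn. For $y\in\cl{C_\lambda}$, the orbit segment $\kappa_\lambda([-a_\lambda,a_\lambda]\times\{y\})$ meets the sections already chosen in a finite set. Hence some subinterval of $(-a_\lambda,a_\lambda)$, times some neighborhood of $y$, misses them. By compactness there is a depth at which every cell $S$ has an interval of values $s\in(-a_\lambda,a_\lambda)$ for which $\kappa_\lambda(\{s\}\times\cl S)$ misses the earlier sections. Choose one such section for each cell of that depth, using distinct values of $s$.

The resulting family is disjoint and locally finite in $\Omega$. Thickening its members and shifting the $s$ coordinates gives a disjoint, locally finite family of compact \concept{stations}
\[
B_\alpha=\kappa_\alpha([-3\delta_\alpha,3\delta_\alpha]\times\cl{S_\alpha}),
\]
where each $S_\alpha$ is a cell. Every point of $\Omega$ is within time $1$ of a station, forward or backward. So every trajectory in $\Omega$ meets stations at arbitrarily large positive and negative times.

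\emph{Step 3: tubes between stations.} Call a cell $Q\subset S_\alpha$ \emph{coherent} if there are an index $\beta$ and smooth maps $\tau>0$ and $\psi$, defined near $\cl Q$, with the following property. The trajectory of $\kappa_\alpha(3\delta_\alpha,y)$ misses all stations for $0<t<\tau(y)$, and at time $\tau(y)$ it is at $\kappa_\beta(-3\delta_\beta,\psi(y))$, with $\psi(y)\in S_\beta$.

Suppose that the trajectory of $\kappa_\alpha(3\delta_\alpha,y)$ is good. Since the stations are disjoint and locally finite, it has a first positive time of arrival at a station. It arrives in the open entrance of that station, because it avoids the grids. By the implicit function theorem, nearby trajectories reach the same entrance at a time and place depending smoothly on $y$. They meet no station on the way: near the two ends this is visible in the flow boxes, and in between it holds because the union of the stations is closed in $\Omega$. Thus $y$ lies in a coherent cell.

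Let $\mathcal Q_\alpha$ be the family of maximal coherent cells in $S_\alpha$. Each member defines a tube. These tubes are injectively parametrized and pairwise disjoint, since following a point backward to its most recent exit from a station recovers its parameters. In particular, the \emph{arrival sets} $A_Q=\psi(Q)$ at a given station $B_\beta$ are disjoint open subsets of $S_\beta$. Let $\mathcal R_Q$ be the family of maximal cells contained in $A_Q$. Let $\mathcal R_\beta$ be the union of the families $\mathcal R_Q$ over all tubes arriving at $B_\beta$.

\emph{Step 4: sorting inside a station.} Let $A$ be a nonempty open subset of a cell $S$, and let $\mathcal P$ be a family of disjoint cells contained in $A$. Given $[a,b]$, choose $a=s_0<s_1<\cdots\to b$. Measuring depth from $S$, form the following pieces:
\begin{itemize}
\item for each $P\in\mathcal P$ of depth $k$, the straight tube $[s_k,b]\times P$;
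\item for each cell $P\subset S$ of depth $k$ that meets $A$ and is not contained in a member of $\mathcal P$, a switch on $[s_k,s_{k+1}]\times(A\cap P)$, divided along the hyperplane that bisects $P$.
\end{itemize}
We call this family the \emph{sorter} of $(A,\mathcal P)$. If a cell carries a switch, then each of its children that meets $A$ carries a piece. Conversely, if a cell other than $S$ carries a piece, then its parent carries a switch. So the faces match in pairs, except for the entrance $\{a\}\times A$ and the exits $\{b\}\times P$ with $P\in\mathcal P$. The pieces meet only in common faces. Their union lies in $[a,b]\times A$ and contains $[a,b]\times P$ for each $P\in\mathcal P$.

In the station $B_\beta$, with $\delta=\delta_\beta$, place
\begin{itemize}
\item on $[-3\delta,-\delta]$, the sorter of $(A_Q,\mathcal R_Q)$ for each arriving tube;
\item on $[-\delta,\delta]$, the reflection under $s\mapsto-s$ of the sorter of $(S_\beta,\mathcal R_\beta)$;
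\item on $[\delta,3\delta]$, the sorter of $(S_\beta,\mathcal Q_\beta)$.
\end{itemize}
Together with the tubes of Step 3, these pieces have all their faces matched. Their union $U$ is open, because a piece minus its faces is open and each face has a piece on both sides.

Finally, a good trajectory leaves each station through a maximal coherent cell $Q$ and follows its tube to $A_Q$. Since it avoids the grids, it arrives in a member of $\mathcal R_Q$. It therefore passes through the first two sorters of the next station $B_\beta$. It passes through the third because it leaves $B_\beta$ through a member of $\mathcal Q_\beta$. Hence $X_0\subset U$.
\end{proof}

\subsection{Admissible deformations}

Two families of diffeomorphisms of $\R^m$ will be used repeatedly. For a smooth function $\varphi(s)$, the \concept{shear} $\Sigma_j[\varphi]$ adds $\varphi(s)$ to $y_j$. In case (S) with $j\geq2$, it also adds $(-1)^{j+1}\varphi'(s)y_{j'}$ to $y_1$, where $y_{j'}$ is the coordinate paired with $y_j$ in $\omega_0$. For a diffeomorphism $\sigma$ of $\R$ with $\sigma'\geq1$, the corresponding \concept{stretch} is
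\[
(s,y)\mapsto\bigl(\sigma(s),\,y_1/\sigma'(s),\,y_2,\ldots,y_{m-1}\bigr).
\]
Direct substitution shows that shears and stretches are admissible. A shear preserves $s$, and it is a translation wherever $\varphi$ is locally constant.

\begin{Lem}\label{lem:twist}
Let $O\subset\R^{m-1}$ be open and convex, and let $K\subset O$ be compact. Let $\Psi\colon\R\times O\to\R^m$ be an admissible embedding that commutes with translations in $s$. There are constants $L_0,c_0$ and an admissible diffeomorphism $\Theta$ of $\R^m$, changing $s$ by a bounded amount, such that
\[
\Theta=\id\ \text{ on }\{s\leq1\},\qquad \Theta=\Psi+(c_0,0)\ \text{ on }[L_0,\infty)\times K.
\]
\end{Lem}

\begin{proof}
Take the origin in $\{0\}\times O$. We may assume that $\Psi(0)=0$: the $s$ component of $\Psi(0)$ is absorbed in $c_0$, and the others can be restored at the end by shears.

The maps $z\mapsto\Psi(\nu z)/\nu$ join $\Psi$ smoothly to $d_0\Psi$ as $\nu\to0$. The group of admissible linear maps is connected and acts transitively on the simply connected space $\R^m\setminus\{0\}$, so the stabilizer of $\partial_s$ is connected. We thus obtain a smooth path $\Psi_\nu$, $0\leq\nu\leq1$, from the inclusion to $\Psi$, through admissible embeddings that fix $0$ and commute with translations in $s$. The image of $\Psi_\nu$ is $\R\times O_\nu$, with $O_\nu$ diffeomorphic to $O$. The velocity field $v_\nu$ on this image is independent of $s$.

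We represent $v_\nu$ by a potential $w_\nu$ that is also independent of $s$.
\begin{itemize}
\item In case (O), take $w_\nu=v_\nu$.
\item In case (V), write $\mathrm{vol}(v_\nu,\cdot)=\alpha+ds\wedge\beta$. Here $\alpha$ and $\beta$ are closed forms on $O_\nu$ of degrees $m-1$ and $m-2\geq1$. Both are exact, so $\mathrm{vol}(v_\nu,\cdot)=dw_\nu$ with $w_\nu$ independent of $s$.
\item In case (S), write $v_\nu=X_{w_\nu}$. The map $\Psi_\nu$ preserves $\omega_0(\partial_s,\cdot)=dy_1$ and fixes $0$, so it preserves $y_1$. Hence $\partial_sw_\nu=-dy_1(v_\nu)=0$.
\end{itemize}
The homotopy formula in the Poincar\'e lemma makes these choices smooth in $\nu$.

Replace $w_\nu$ by $\chi(s)\chi_\nu(y)w_\nu$. Here $\chi=0$ for $s\leq1$ and $\chi=1$ for $s\geq2$. The function $(\nu,y)\mapsto\chi_\nu(y)$ is smooth, has compact support in $\{y\in O_\nu\}$, and equals $1$ near the projections of the sets $\Psi_\nu(\R\times K)$. The new potentials define a bounded time-dependent vector field on $\R^m$ with admissible flow. Let $\Theta$ be its time-one map. For $y\in K$ and $s$ large, $\nu\mapsto\Psi_\nu(s,y)$ is an integral curve, so $\Theta(s,y)=\Psi(s,y)$.
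\end{proof}

\begin{Lem}\label{lem:band}
Let $R_j=[a_j,b_j]\times[-c_j,c_j]$ be rectangles with $a_1\geq1$ and $a_{j+1}\geq b_j+1$. Fix a segment of length $4$ in the right side of one rectangle, and another in the left side of the same or a different rectangle. For $0<\eta\leq\frac12$ there is an area- and orientation-preserving smooth embedding
\[
\gamma\colon[0,\eta]\times[-2,2]\to(0,\infty)\times\R
\]
that is a translation near each end, takes $\{0\}\times[-2,2]$ and $\{\eta\}\times[-2,2]$ to the first and second segments, and otherwise misses all the rectangles.
\end{Lem}

\begin{proof}
The complement of the rectangles in the half-plane is connected. So the segments can be joined in it by an embedded band that begins and ends with straight horizontal strips of length $\frac14$. Let $4L$ be its area; then $L>\frac12$. Parametrize the band by $[0,L]\times[-2,2]$, preserving orientation and using translations near the ends.

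The pulled-back area form and the standard one agree near the ends and have equal integrals. Their difference therefore has a primitive that vanishes near the ends and restricts to zero on the two horizontal sides. The vector field in Moser's argument \cite{Moser} then vanishes near the ends and is tangent to those sides. Its flow corrects the parametrization to an area-preserving one. Finally, precompose with a planar stretch that takes $[0,\eta]$ onto $[0,L]$ and has $\sigma'=1$ near the ends.
\end{proof}

\subsection{Embedding one piece}

\begin{Lem}\label{lem:piece}
Let $P$ be a piece, and assign a number $h_F$ to each face $F$ of $P$. There are $L>0$ and a tame map $e\colon P\to[0,L]\times\R^{m-1}$ with the following properties.
\begin{enumerate}
\item[(i)] For small $\eta>0$, the points mapped into $\{s<\eta\}$ form the collars of duration $\eta$ of the entrance faces, and those mapped into $\{s>L-\eta\}$ form the collars of the exit faces. On the collar of $F$, in the flow box of $F$, the map $e$ is a translation whose $y$ component has the form $(p_F,h_F,0,\ldots,0)$.
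\item[(ii)] The coordinate $y_1$ is bounded on $e(P)\cap\{|y_2|\geq5\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{Tubes.} Let $O$ be a small convex neighborhood of $\cl Q$. The map $(s,y)\mapsto\Phi_f^s(\kappa(c,y))$ is an admissible local diffeomorphism on $\R\times O$, and we use it as coordinates on $P$. Up to a shift in $s$, the change to the flow box of the exit face is
\[
\Psi(s,y)=(s-\tau(y),\psi(y)).
\]
This map commutes with translations in $s$. It is admissible near the graph of $\tau$, and hence on all of $\R\times O$. Apply Lemma~\ref{lem:twist} with $K=\cl Q$.

Let $\tau_0=\min_K\tau$. Apply a stretch with $\sigma(s)=s$ for $s\leq\tau_0/3$ and $\sigma(s)=s+L'$ for $s\geq2\tau_0/3$, followed by $\Theta$. Put $L=L'+c_0$. The composite is the identity near the entrance. No other point is sent near or below $s=0$, since $\Theta$ is a bijection fixing $\{s\leq1\}$ pointwise. A point of $P$ with $\sigma(s)\geq L_0$ receives first coordinate
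\[
\sigma(s)-\tau(y)+c_0\leq L-(\tau(y)-s),
\]
with equality near the exit. For $L'$ large, all remaining points receive first coordinate less than $L-1$. Thus (i) holds with zero translation in $y$. A final shear $\Sigma_2[\zeta]$, with $\zeta$ equal to the prescribed constants near $0$ and $L$, produces the numbers $h_F$.

In our coordinates, $e$ is the restriction of an admissible diffeomorphism of $\R^m$ to a set with compact closure in $\R\times O$. So $e$ is tame and has bounded image.

\emph{Switches.} Shift $s$ so that $a<s_*=0<b$, and put $u=y_i-c$. We first separate the two sides of the slit, and then send its edge $\Gamma=\{s=u=0\}$ to infinity.

Choose smooth functions of $s$ as follows:
\begin{itemize}
\item $\varphi_1$ takes values in $[0,1]$, is positive on $(0,b/2)$, and vanishes elsewhere;
\item $\varphi_2$ is nonnegative, vanishes for $s\leq0$, and equals $1$ for $s\geq b/4$;
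\item $\zeta_+$ and $\zeta_-$ agree for $s\leq0$ and vanish on $[a/2,b/2]$. Near $a$ they equal the number assigned to the entrance. Near $b$, $\zeta_\pm$ equals the number assigned to the exit in $\{\pm u>0\}$, or $0$ if there is no such exit.
\end{itemize}
Choose $C>1+\max_{[a,b]}|\zeta_\pm'|$ for both signs, and set
\[
\Lambda_\pm=\Sigma_2[\zeta_\pm]\circ\Sigma_1[\pm C\varphi_2]\circ\Sigma_i[\pm\varphi_1],\qquad
K_\pm=[a,b]\times\bigl(\cl A\cap\{\pm u\geq0\}\bigr).
\]
The maps $\Lambda_\pm$ preserve $s$, agree on $\{s\leq0\}$, and fix $\{s=0\}$ pointwise. The compact sets $\Lambda_+(K_+)$ and $\Lambda_-(K_-)$ are disjoint in $\{s>0\}$. Indeed, the sign of $u$ distinguishes them for $0<s<b/2$, and the sign of $y_1$ does so for $s\geq b/2$.

Define $e_0=\Lambda_\pm\circ\kappa^{-1}$ on $P\cap\kappa(K_\pm)$. This is a continuous injection whose image is bounded and misses $\Gamma$. It satisfies the tameness condition at every $z\in\cl{e_0(P)}\setminus\Gamma$, with $\iota=\kappa\circ\Lambda_\pm^{-1}$. If $s(z)<0$, this is because the two formulas agree near $z$. If $s(z)\geq0$, it is because $z$ lies in only one of the compact sets $\Lambda_\pm(K_\pm)$.

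Let $r=(s^2+u^2)^{1/2}$ and $0<\varepsilon<\frac12\min(|a|,b)$. Let $\xi$ be a smooth function on $(0,\infty)$ that equals $-\log r$ near $0$ and vanishes for $r\geq\varepsilon$. Define a map $\Pi$ on $\R^m\setminus\Gamma$ as follows.
\begin{itemize}
\item In cases (O) and (V), choose $j\in\{1,2\}$ with $j\neq i$, and let $\Pi$ add $\xi(r)$ to $y_j$.
\item In case (S) with $i=1$, let $\Pi$ be the time-one map of the Hamiltonian $y_2\,\xi(r)$. Its flow conserves $r$ and $y_2$. The map $\Pi$ rotates $(s,u)$ and subtracts $\xi(r)$ from $y_3$.
\item In case (S) with $i\geq2$, let $\Pi$ be the time-one map of the Hamiltonian $u\,\xi(r)$. Its flow conserves $s$ and $u$. The map $\Pi$ changes $y_1$ by the bounded quantity $-su\,\xi'(r)/r$. It changes $y_{i'}$ by $\pm(\xi(r)+u^2\xi'(r)/r)$, in which the second term is bounded.
\end{itemize}
In each case $\Pi$ is an admissible diffeomorphism of $\R^m\setminus\Gamma$ that preserves $r$ and is the identity for $r\geq\varepsilon$. It sends every bounded sequence with $r\to0$ to infinity. Consequently $e=\Pi\circ e_0$ satisfies
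\[
\cl{e(P)}=\Pi\bigl(\cl{e_0(P)}\setminus\Gamma\bigr),
\]
so $e$ is tame.

After a shift in $s$, property (i) follows from the formulas for $\Lambda_\pm$. The coordinate $y_1$ is bounded on all of $e(P)$, except possibly in cases (O) and (V) with $j=1$. There it is unbounded only on the part where $r<\varepsilon$, and on that part $|y_2|\leq2$. This proves (ii). For a reversed switch, use the same construction with the functions of $s$ reflected.
\end{proof}

\subsection{Assembling the chart}

\begin{proof}[Proof of Theorem~\ref{th:chart}]
Take $U$, $X_0$ and the pieces from Lemma~\ref{lem:cut}. Shorten each piece slightly at its exit faces, so that it remains a piece of the same kind. We call the slices removed \concept{connectors}. In a flow box, up to a shift in $s$, a connector has the form $[0,\eta]\times A$, with $\eta\leq\frac12$ and $A\subset[-1,1]^{m-1}$. Each connector joins an exit face of a shortened piece to an entrance face of another.

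Number the connectors $k=1,2,\ldots$, and assign $h_F=10k$ to both faces of the $k$th connector. Number the shortened pieces $P_1,P_2,\ldots$ and embed them by Lemma~\ref{lem:piece}. Translate in $s$ so that the slab containing the image of $P_j$ is $[a_j,b_j]\times\R^{m-1}$, with $a_1\geq1$ and $a_{j+1}\geq b_j+1$. By (ii), the part of this image in $\{|y_2|\geq5\}$ projects into a rectangle $R_j=[a_j,b_j]\times[-c_j,c_j]$ of the $(s,y_1)$-plane. Enlarge $c_j$ so that $c_j>|p_F|+2$ for all faces $F$ of $P_j$.

Suppose that the $k$th connector runs from the face $F$ of $P_j$ to the face $F'$ of $P_l$. Let $\gamma_k$ be given by Lemma~\ref{lem:band} for the segments centered at $(b_j,p_F)$ and $(a_l,p_{F'})$. Embed the connector by the admissible map
\[
(s,y)\mapsto\bigl(\gamma_k(s,y_1),\ y_2+10k,\ y_3,\ldots,y_{m-1}\bigr).
\]
This map is tame, since it extends to an admissible embedding near $[0,\eta]\times\cl A$. Its image lies in the layer $\{|y_2-10k|\leq1\}$.

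On the two sides of any face, our maps are given by the same translation in the same flow box. They therefore define a continuous map $E\colon U\to\{s>0\}$. This map is injective, for three reasons. Different pieces lie in different slabs. Different connectors lie in different layers. Finally, a point of a connector that is not on one of its faces projects outside all the rectangles, whereas a point of $E(P_j)$ in any layer projects into $R_j$.

It remains to check tameness at $z\in\cl{E(U)}$. The slabs are disjoint and locally finite, and so are the layers. Hence a small neighborhood of $z$ meets the image of at most one piece and at most one connector. If $z$ lies in the closure of only one of these images, tameness is already known. Otherwise $z$ projects into a rectangle, so it lies over an end of the connector and on an end of the slab. By (i), the only points of the piece mapped near $z$ belong to the collar of the face shared with that connector, since any other face at that end lies in another layer. Near $z$, therefore, $E^{-1}$ is the restriction of a translation followed by a flow box. So $E$ is tame.
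\end{proof}

\section{A simple example}

The behavior of a switch can be seen in closed form. Let $f=\partial_s$ on $\R^3$, with coordinates $(s,u,w)$, and let
\[
P=\{|w|<1\}\setminus\{s\geq0,\ u=0\}.
\]
Put $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise. Encode $P$ by
\[
z_1=s,\qquad z_2=u+\operatorname{sgn}(u)\varphi(s),\qquad z_3=w-\log r,\qquad\text{where } r=(z_1^2+z_2^2)^{1/2}.
\]
Every code satisfies $|z_2|\geq\varphi(z_1)$ and $re^{z_3}>e^{-1}$.

Choose a smooth function $q$ with $q(v)=\operatorname{sgn}(v)$ for $|v|\geq1$. Set $\varsigma=q(z_2/\varphi(z_1))$ for $z_1>0$ and $\varsigma=0$ otherwise. The products $\varsigma\varphi(z_1)$ and $\varsigma\varphi'(z_1)$ are smooth away from the axis $r=0$. Let $\chi$ be smooth, zero near $0$, and equal to $1$ on $[e^{-1},\infty)$. Then
\begin{align*}
D(z)&=\chi(re^{z_3})\,\bigl(z_1,\ z_2-\varsigma\varphi(z_1),\ z_3+\log r\bigr),\\
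g(z)&=\chi(re^{z_3})\,\Bigl(1,\ \varsigma\varphi'(z_1),\ -\frac{z_1+z_2\,\varsigma\varphi'(z_1)}{r^2}\Bigr)
\end{align*}
vanish near that axis and are smooth on all of $\R^3$. They satisfy \eqref{eq:interlace} for every trajectory in $P$ with $u\neq0$.

Such a latent trajectory rises to the height $w+\log(1/|u|)$ and comes down on the side determined by the sign of $u$. Trajectories with $u=0$ escape at the moment $s=0$. A smooth equation has thus divided a connected family of trajectories into two separated families, at the cost of a set of measure zero.

For a linear flow on $\mathbb T^3$ with rationally independent frequencies, the return map to a square cross-section exchanges four rectangles. Three switches separate these rectangles, and three reversed switches reassemble them. The construction of Section~\ref{sec:proof} then gives a smooth equation on $\R^3$ reproducing almost every trajectory. By Proposition~\ref{prop:complete}, a complete equation with a regular encoder would need at least four variables.

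\section{Conclusions and Discussion}

For flows in dimension at least three, the topology of the state space costs at most one latent variable once a null set of trajectories is disregarded, and on an orientable manifold it costs none. In particular, the covering hypothesis of \cite{KS25} is not needed for almost-everywhere prediction over unlimited time. Hamiltonian structure can be kept at no further cost. For example, the double pendulum, the spherical pendulum, and the geodesic flow on the cotangent bundle of any closed surface are each represented, almost everywhere, by a smooth Hamiltonian on standard $\R^4$.

These are existence results. The autoencoder depends on the vector field, and the proof gives no estimate of the size of a network needed to approximate it. Proposition~\ref{prop:complete} does indicate what to expect. For a minimal flow on a closed manifold, an exact regular model at the intrinsic dimension must have unbounded codes and a latent vector field that is not globally Lipschitz. It would be useful to know how the attainable prediction horizon depends on bounds for these quantities.

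We have not classified flows on surfaces, where Remark~\ref{rem:two} shows that recurrence matters as well as orientation. We also leave open the corresponding question for control systems, in which one chart would have to serve many vector fields at once.

\end{document}
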